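\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,vmargin=3.2cm,hmargin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of a deviation lower bound]{A short proof of the lower bound on deviation probabilities in non-parametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short and elementary proof of the minimax lower bound of Ben-Hamou and Guyader for the deviations of Lipschitz regression estimates under finite-variance noise. We place the features on a separated set and use responses that are usually zero. The bound then reduces to the probability of seeing no success in $n$ Bernoulli trials. The argument covers every level $\delta<1/2$, and its constant does not deteriorate with the dimension.
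\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and main result}

Consider a random pair $(X,Y)\in\R^d\times\R$ with law $Q$ and $\E[Y^2]<\infty$. Write $\mu$ for the law of $X$ and
\[
r(x):=\E[Y\mid X=x]
\]
for the regression function. One observes a sample $\cD_n$ of $n\geq1$ independent copies of $(X,Y)$, and a regression estimate is any measurable function $\hat r_n(x)=\hat r_n(x,\cD_n)$. Its error is evaluated at a test point $X\sim\mu$ which is independent of $\cD_n$. Distances are Euclidean, and $\cB(x,\varepsilon)$ is the closed ball of radius $\varepsilon$ around $x$. The model is that of Ben-Hamou and Guyader~\cite{BG}.

\begin{Ass}\label{ass}
Given $\rho,\sigma>0$, the law $Q$ belongs to $\cF_{\rho,\sigma}$ when:
\begin{enumerate}
\item[(i)] the support $S$ of $\mu$ has diameter $D\in\,]0,\infty[$, and $\mu(\cB(x,\varepsilon))\geq\rho\varepsilon^d$ whenever $x\in S$ and $0<\varepsilon\leq D$;
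\item[(ii)] $\var(Y\mid X=x)\leq\sigma^2$ for every $x\in S$;
\item[(iii)] $r$ is $1$-Lipschitz.
\end{enumerate}
\end{Ass}

Our purpose is to give a simple proof of their main theorem, in the following form.

\begin{theorem}\label{thm}
Let $\rho,\sigma>0$ and $\delta\in\,]0,1/2[$. For every regression estimate $\hat r_n$, there is a law $Q\in\cF_{\rho,\sigma}$ under which
\[
\P\left(|\hat r_n(X)-r(X)|\geq a_d\left(\frac{\sigma^2}{\rho n}\ln\frac{1}{2\delta}\right)^{\frac1{d+2}}\right)\geq\delta\,,
\qquad\text{where } a_d:=8^{-\frac{d}{d+2}}\geq\frac18\,.
\]
\end{theorem}

This implies Theorem~1 of~\cite{BG}, which is stated for $\delta\leq1/16$, with $\ln(1/(16\delta))$ in place of $\ln(1/(2\delta))$ and with an explicit constant depending only on $d$. The value given there is of order $d^{-2}$, and Remark~\ref{rem:constant} shows that our argument improves on it in every dimension.

In the other direction, Proposition~6 of~\cite{BG} provides a median-of-means estimate whose error is less than $32e^2\sqrt2\,\big(\sigma^2\lceil\ln(1/\delta)\rceil/(\rho n)\big)^{1/(d+2)}$ with probability at least $1-\delta$, as long as $\delta\geq e^{-\lfloor \gamma n\rfloor}$ for some $\gamma=\gamma(\rho,\sigma,d)>0$. For $\delta\leq 1/16$ in this range, Theorem~\ref{thm} shows that this guarantee is optimal up to a universal factor. The upper bounds of~\cite{BG} are neither used nor reproved here.

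\subsection{Related work}

The only earlier proof that we know of is the one in~\cite{BG}. Following Stone~\cite{Stone} and Gy\"orfi et al.~\cite{GKKW}, it works with Gaussian noise and with signed pyramid-shaped bumps on a grid of cubes. The estimate is converted into a guess for each sign by a majority vote on an inner cube. The error of that guess is then bounded by means of the Bayes risk of a Gaussian test, Jensen's inequality, the $L_2$ norm of a bump, and P\'olya's bound on the Gaussian tail.

None of these steps is needed below. On a $2t$-separated set, every function with values $\pm t$ is $1$-Lipschitz, which disposes of the bumps and of the vote. With responses that are usually zero, the sample may be entirely unaffected by the sign at the test point, which disposes of the Gaussian analysis. Moreover, any $t>0$ is allowed, whereas the cubes of~\cite{BG} have to tile the support.

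The ideas that we combine are known. Scaled Bernoulli variables were used to bound deviations from below in mean estimation by Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO}, Theorem~3.1. In linear regression, Tajdini, Lee, Scarlett and Jamieson~\cite{TLSJ}, Theorem~3, use a finitely supported design and hide each sign behind a rare response. Averaging over sign vectors and flipping one coordinate is the principle of Assouad's lemma~\cite{Assouad}; we use it in the form familiar from the no-free-lunch theorem, see~\cite{SSBD}, Theorem~5.1. Maximal separated sets are a standard tool as well. For general methods that yield lower bounds at a prescribed confidence level, see Ma, Verchand and Samworth~\cite{MVS}. Our proof does not invoke any of these results.

\subsection{Organization of the paper}

Section~\ref{sec:lower} describes the construction and deduces Theorem~\ref{thm} from a lemma and a proposition. Both are proved in Section~\ref{sec:proofs}, which ends with two remarks that are not needed for the theorem.

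\section{Lower bound}\label{sec:lower}

Fix $t>0$, the size of the error that we want to force. We first choose the law of the features.

\begin{lemma}\label{lem}
There is a law $\mu$ satisfying Assumption~\ref{ass}(i) whose support is a union of compact sets $A_1,\dots,A_K$, called cells, which lie at distance at least $2t$ from each other and satisfy $\mu(A_j)\leq\rho(8t)^d$.
\end{lemma}

Unless $t$ is large, the cells will be single points. Let $X\sim\mu$, and let $Z$ be an independent Bernoulli variable with parameter
\[
q:=\frac{t^2}{t^2+\sigma^2}\,.
\]
For $c\in\{-1,1\}^K$, put $r_c:=c_jt$ on $A_j$, and let $Q_c$ be the law of $(X,Y)$, where
\[
Y:=\frac{Z}{q}\,r_c(X)\,.
\]
Given $X$, the response has mean $r_c(X)$ and variance $t^2(1-q)/q=\sigma^2$. Since the cells are $2t$ apart, $r_c$ is $1$-Lipschitz.\footnote{A $1$-Lipschitz extension to $\R^d$ is $x\mapsto\max\{-t,\,t-\dist(x,\{r_c=t\})\}$, with $\dist(x,\emptyset)=\infty$.} Thus $Q_c\in\cF_{\rho,\sigma}$.

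\begin{proposition}\label{prop}
For every regression estimate $\hat r_n$, there is $c\in\{-1,1\}^K$ such that, under $Q_c$,
\[
\P\big(|\hat r_n(X)-r_c(X)|\geq t\big)\geq\frac12\exp\left(-\frac{8^d\rho n\,t^{d+2}}{\sigma^2}\right).
\]
\end{proposition}

The right-hand side equals $\delta$ for $t=a_d\big(\frac{\sigma^2}{\rho n}\ln\frac1{2\delta}\big)^{1/(d+2)}$, and Theorem~\ref{thm} follows.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $U$ be uniform on the ball $B:=\cB(0,R)$, where $R:=\rho^{-1/d}/4$. For $x\in B$ and $0<s\leq2R$, shrinking $B$ towards $x$ by the factor $s/(2R)$ gives a subset of $B\cap\cB(x,s)$. Comparing volumes, we get
\begin{equation}\label{eq:vol}
\rho(2s)^d=\Big(\frac{s}{2R}\Big)^d\leq\P(\|U-x\|\leq s)\leq\Big(\frac sR\Big)^d=\rho(4s)^d\,.
\end{equation}
If $\rho(8t)^d\geq1$, we may therefore take for $\mu$ the law of $U$, with $B$ as the only cell.

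Otherwise $2t<R$. Let $S=\{x_1,\dots,x_K\}$ be a maximal subset of $B$ with pairwise distances at least $2t$; it is finite because $B$ is compact. Let $X$ be the point of $S$ nearest to $U$, ties going to the smallest index. We take for $\mu$ the law of $X$, and set $A_j:=\{x_j\}$. Maximality gives $\|X-U\|<2t$, so by~\eqref{eq:vol},
\[
\mu(A_j)\leq\P(\|U-x_j\|\leq2t)\leq\rho(8t)^d<1\,.
\]
In particular $K\geq2$, and the diameter of $S$ satisfies $0<D\leq2R$. For $x\in S$, we have $\|X-U\|\leq\|x-U\|$, hence $\|X-x\|\leq2\|U-x\|$. Using~\eqref{eq:vol} again, for $0<\varepsilon\leq D$,
\[
\mu(\cB(x,\varepsilon))\geq\P(\|U-x\|\leq\varepsilon/2)\geq\rho\varepsilon^d\,.
\]
So $\mu$ has support $S$ and satisfies (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Draw independent copies $(X_i,Z_i)_{1\leq i\leq n}$ of $(X,Z)$, independently of the test point $X$. For every $c$,
\[
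\cD_n^c:=\big(X_i,\ Z_i\,r_c(X_i)/q\big)_{1\leq i\leq n}
\]
is a sample from $Q_c$. Let $E$ be the event that $Z_i=0$ for all $i$ such that $X_i$ lies in the same cell as $X$.

Fix an outcome in $E$, with $X\in A_j$ say. Flipping $c_j$ leaves $\cD_n^c$ unchanged, and moves $r_c(X)$ by $2t$. Hence, of two sign vectors that differ only in coordinate $j$, at least one produces an error of $t$ or more. This shows that
\[
2^{-K}\sum_{c}\ind_{\{|\hat r_n(X,\cD_n^c)-r_c(X)|\geq t\}}\geq\frac12\,\ind_E\,.
\]
Taking expectations, we find a vector $c$ whose error probability is at least $\P(E)/2$.

It remains to bound $\P(E)$. On $\{X\in A_j\}$, with $p:=\mu(A_j)$, we have
\begin{equation}\label{eq:E}
\P(E\mid X)=(1-pq)^n\geq\exp\left(-\frac{npq}{1-q}\right)\geq\exp\left(-\frac{8^d\rho n\,t^{d+2}}{\sigma^2}\right).
\end{equation}
The first inequality follows from $\frac1{1-pq}\leq1+\frac{pq}{1-q}$ and $1+u\leq e^u$, and the second from $p\leq\rho(8t)^d$ and $\frac{q}{1-q}=\frac{t^2}{\sigma^2}$.
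\end{proof}

\begin{remark}[Comparison of constants]\label{rem:constant}
With $V_d$ the volume of the unit ball, the constant displayed in~\cite{BG} is
\[
a_d'=\frac{1-2^{-1/d}}{2}\left(\frac{\pi(d+1)^2V_d}{2^d\,d^{d/2}}\right)^{\frac1{d+2}}.
\]
Since $1-2^{-1/d}\leq(\ln2)/d$ and $V_d\leq2^d$, for $d\geq2$ we have
\[
\left(\frac{a_d'}{a_d}\right)^{d+2}\leq\pi\left(\frac{(d+1)\ln2}{2d}\right)^2\left(\frac{4\ln2}{d^{3/2}}\right)^d\leq\pi\left(\frac{3\ln 2}{4}\right)^2<1\,.
\]
For $d=1$, one may take for $S$ a longest arithmetic progression of step $2t$ in $[-R,R]$, centered at $0$. Then $|X-U|\leq t$, so both proofs hold with $4$ in place of $8$. The constant becomes $4^{-1/3}$, which exceeds $a_1'=(\pi/16)^{1/3}$.
\end{remark}

\begin{remark}[Uniform features]
The laws used in~\cite{BG} have uniform features and Gaussian noise, although the theorem requires neither. Our argument does not address Gaussian noise, but it does allow uniform features, at the cost of a smaller constant.

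Let $\mu$ be uniform on $[0,A]^d$ with $A:=\rho^{-1/d}/\sqrt d$, so that (i) holds by the shrinking argument behind~\eqref{eq:vol}. Cut this cube into $M^d$ equal cubic cells, where $M:=\lceil A/(4dt)\rceil$. Each has mass at most $\rho(4d^{3/2}t)^d$. Let $H$ be the union of the $d(M-1)$ cutting hyperplanes, put $r_c(x):=c_j\min\{t,\dist(x,H)\}$ on the $j$th cell, and define $Y$ as before. Then (ii) holds because $|r_c|\leq t$, and (iii) holds because a segment joining two cells meets $H$. The sign flip applies on $E\cap\{\dist(X,H)\geq t\}$, and
\[
\P(\dist(X,H)<t)\leq\frac{2td(M-1)}{A}\leq\frac12\,.
\]
Arguing as in~\eqref{eq:E}, we obtain Proposition~\ref{prop} with $\frac14\exp\big(-(4d^{3/2})^d\rho n\,t^{d+2}/\sigma^2\big)$ on the right-hand side.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Assouad}
P.~Assouad.
Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

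\bibitem{BG}
A.~Ben-Hamou and A.~Guyader.
On deviation probabilities in non-parametric regression with heavy-tailed noise.
arXiv:2301.10498, 2023.

\bibitem{DLLO}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
Sub-Gaussian mean estimators.
\emph{Ann. Statist.}, 44(6):2695--2725, 2016.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem{MVS}
T.~Ma, K.~A. Verchand, and R.~J. Samworth.
High-probability minimax lower bounds.
arXiv:2406.13447, 2024.

\bibitem{SSBD}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem{Stone}
C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Ann. Statist.}, 10(4):1040--1053, 1982.

\bibitem{TLSJ}
A.~Tajdini, J.~C.~H. Lee, J.~Scarlett, and K.~Jamieson.
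Optimal linear regression without a variance.
arXiv:2611.27983, 2026.

\end{thebibliography}

\end{document}
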